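\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp Limits on the Throughput Gain\\ from Inter-Cell Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the throughput gain due to mobility can be in networks of Processor-Sharing cells with Poisson fresh arrivals. In a cell with capacity $C$ and utilization $a$, no class of users has an average throughput above $Ca/\ln\frac{1}{1-a}$. This holds for any topology, any flow volumes and any user paths that do not react to the network state. In the single-cell model of Olivier and Simonian, where handover arrivals are also Poisson, every class obtains at least $C(1-a)$, for any joint distribution of volumes and sojourn times. Both bounds are sharp at every utilization. For one class with exponential volumes, their ratio is exactly the worst-case sensitivity of the representative cell to the sojourn time distribution. In the Markovian two-class cell, the ratio of mobile to static throughput is at most $\frac1a\ln\frac{1}{1-a}$, a value approached when mobile users are fast and carry little traffic. A two-cell example shows that the lower bound can fail by any factor when handover arrivals are not Poisson.
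\end{abstract}

\section{Introduction}

In a dense deployment of small cells, a data transfer often outlasts the visit of its user to a cell. The resulting handovers have a signaling cost, but they also take unfinished transfers out of cells that happen to be crowded. Mobility can thus raise the throughput even when radio conditions are the same everywhere.

Olivier and Simonian \cite{OS} studied this effect by modeling a cell as a Processor-Sharing (PS) queue with impatience. Their numerical results show a gain for both static and mobile users. They also suggest that throughput hardly depends on the distributions of sojourn times and flow volumes, and that the advantage of mobile over static users is largest when mobile users are fast and few. The present paper asks how far these observations extend: how large can the gain be, how much can it depend on the distributions, and how unequal can the two classes be?

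Earlier bounds for networks with mobility compare a given Markovian motion with its infinitely fast and infinitely slow versions \cite{BBP,BBHJP}. Insensitive bounds are known for monotonic PS networks \cite{BP1}, and for mixtures of flows that have either a fixed volume or a fixed duration \cite{BP2}. A mobile user has both a volume and a duration, and leaves when either runs out. For general distributions, the PS queue with such users has been studied through fluid and diffusion limits \cite{GRZ,Loe}. The closest results concern the Markovian two-class cell of \cite{OS}, whose handover balance equation is solved in \cite{OSS}. Simatos and Simonian \cite{SS} proved that its occupancy grows at most logarithmically in heavy traffic, and conjectured the exact constant. Nasri, Simatos and Simonian \cite{NSS} derived this constant and the corresponding throughputs, assuming the existence of an asymptotic expansion.

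To our knowledge, the bounds below are the first to give the best and worst throughput of this cell model at every utilization, class by class, with no assumption on the distributions. The upper bounds also hold in the actual network, without the approximation of Poisson handovers; they are given in Section \ref{sec:net}. Section \ref{sec:cell} gives the lower bound for the single cell and the bound on the throughput ratio in its Markovian version. Section \ref{sec:sharp} constructs the extremal examples. All proofs are in the Appendix.

\section{Network with mobility}
\label{sec:net}

\subsection{Model}

Consider finitely many cells, each sharing a constant capacity equally among its active users. Users arrive according to a Poisson process with finite rate and carry i.i.d.\ marks. A mark consists of a class $k\in\{1,\dots,K\}$, a volume $\Sigma\in(0,\infty)$ and a \textit{path}. The path gives the cell of the user as a function of the time since its arrival. It is right-continuous, has finitely many jumps in bounded intervals, and may end with an exit from the network. The joint distribution of class, volume and path is arbitrary. A user is active until it has received its volume or exits.

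We use the monotonicity of PS, a well-known property (see, e.g., \cite{BP1,SS}), in the following form.

\begin{lemma}
\label{lem:mono}
\textit{Start the network empty at some time. If users are added or exits are postponed, then every user that was active at time $t$ is still active at time $t$, with a remaining volume at least as large.}
\end{lemma}

The occupancies therefore increase to a limit as the starting time tends to $-\infty$. We call the network \textit{stable} if, in this limit, each cell is empty with positive probability. The limit is then a stationary regime (Appendix \ref{app:tools}), to which all expectations refer.

Fix a cell with capacity $C$. Let $N_k$ be its number of active class-$k$ users and $N=\sum_kN_k$. With $0/0=0$, the load carried for class $k$, the \textit{utilization} and the average throughput are
\begin{equation}
a_k=\E\Big(\frac{N_k}{N}\Big),\qquad a=\sum_k a_k=\PP(N>0),\qquad \gamma_k=\frac{C\,a_k}{\E(N_k)}.
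\label{eq:def}
\end{equation}
This is the throughput of \cite{OS}, namely the mean volume received in the cell divided by the mean time spent active there. We only consider classes with $\E(N_k)>0$. If the cells are symmetric and no user exits, then $a$ equals the fresh offered load per cell. We write
$$
L(x)=\ln\frac1{1-x},\qquad g(x)=\frac{L(x)}{x}=\sum_{n\ge0}\frac{x^n}{n+1},\qquad 0<x<1.
$$

\subsection{Upper bound on the throughput}

Without mobility, every class has throughput $C(1-a)$. The first result limits what any form of mobility can add to it.

\begin{prop}
\label{prop:up}
\textit{In any cell of a stable network and for any class $k$,}
\begin{equation}
\gamma_k\;\le\;C\,\E\Big(\frac1{1+N}\Big)\;\le\;\frac{C\,a}{L(a)}.
\label{eq:up}
\end{equation}
\end{prop}

The proof is in Appendix \ref{app:up}. Any measurable set of marks can be declared a class. The bound thus applies even to a small group of users with the most favorable volumes and paths.

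\subsection{Impact of the static load}

Users that never leave their cell are called \textit{static}. When they carry a fixed load, the constant in (\ref{eq:up}) can be lowered in heavy traffic.

\begin{prop}
\label{prop:static}
\textit{In a cell of a stable network, let $S$ be a static class with exponential volumes and load $\rho_S>0$. Let class $M$ gather all other users, with arbitrary volumes and paths, and set $A=\E(N_M)$. Then}
\begin{equation}
L(a)\le(1+A)\big(1+L(\rho_S)\big)+1+\ln(1+A).
\label{eq:static}
\end{equation}
\textit{For fixed $\rho_S$ and $a\to1$, it follows that, uniformly over such networks,}
\begin{equation}
\gamma_M\le\big(1+o(1)\big)\,\frac{C\,(1-\rho_S)\big(1+L(\rho_S)\big)}{L(a)}.
\label{eq:staticHT}
\end{equation}
\end{prop}

The proof is in Appendix \ref{app:static}. The right-hand side of (\ref{eq:staticHT}) is the throughput derived in \cite{NSS}, under the assumption recalled above, for the Markovian single cell. No topology and no mobility pattern can exceed it to leading order.

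\section{Generic Model}
\label{sec:cell}

The \textit{impatience model} (IM) of \cite{OS} is the network with one cell. Class-$k$ users, fresh or handed over, arrive as a Poisson process with rate $\lambda_k$. They have volume $\Sigma_k$ and exit after a sojourn time $T_k\in(0,\infty]$.

In the \textit{mobility model} (MM), this cell represents a homogeneous network. Here $\Sigma_k$ is exponential with mean $\sigma_k$ and independent of $T_k$, and $\lambda_k$ is the sum of a fresh rate $\lambda_k^0$ and of the outgoing handover rate. Class-$k$ transfers complete at rate $\mu_ka_k$, where $\mu_k=C/\sigma_k$. The handover balance is therefore equivalent to $a_k=\lambda_k^0/\mu_k$, and $a$ equals the fresh load $\rho^0=\sum_k\lambda_k^0/\mu_k$.

\subsection{General distributions}

\begin{prop}
\label{prop:low}
\textit{In a stable IM with arbitrary joint distributions of $(\Sigma_k,T_k)$, every class satisfies $\gamma_k\ge C(1-a)$.}
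\end{prop}

The proof, in Appendix \ref{app:low}, rests on a conservation law for pairs of users. Handovers enter this law with a favorable sign, because a user that leaves with much volume remaining tends to leave a crowded cell behind.

\begin{corol}
\label{cor:range}
\textit{In a stable IM, every class satisfies}
\begin{equation}
C(1-a)\;\le\;\gamma_k\;\le\;\frac{C\,a}{L(a)}.
\label{eq:range}
\end{equation}
\textit{In the MM, with any sojourn time distributions, this holds with $a=\rho^0$.}
\end{corol}

In the MM, the bounds thus require no solution of the balance equation. They also apply to each cell of the heterogeneous fixed-point model of \cite{OS}. By taking sets of volumes as classes, we see that the mean transfer time of a static user with volume $v$ lies between $v\,g(a)/C$ and $v/(C(1-a))$, for almost every $v$.

\subsection{Mobile versus static users}

The \textit{Markovian two-class IM} has a static class $S$ and a mobile class $M$, both with exponential volumes. Mobile users have independent exponential sojourn times with rate $\theta>0$. The rates $\lambda_S,\lambda_M,\mu_S,\mu_M>0$ are arbitrary, subject to the stability condition $\rho_S=\lambda_S/\mu_S<1$ of \cite{OS}.

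\begin{prop}
\label{prop:ratio}
\textit{In the Markovian two-class IM,}
\begin{equation}
\gamma_S\ge\frac{C(1-\rho_S)}{1+\E(N_M)}
\label{eq:QS}
\end{equation}
\textit{and}
\begin{equation}
\frac{\gamma_M}{\gamma_S}\;\le\;g(\rho_S)+\frac{a-\rho_S}{2(1-\rho_S)}\;\le\;g(a).
\label{eq:ratio}
\end{equation}
\end{prop}

The proof is in Appendix \ref{app:ratio}. The right-hand side of (\ref{eq:QS}) is the Quasi-Stationary formula of \cite{OS}, evaluated at the true mean number of mobile users. In this form the approximation is always conservative. Bound (\ref{eq:ratio}) grows only logarithmically as $a\to1$, which is much less than (\ref{eq:range}) alone would allow.

\section{Tightness of the bounds}
\label{sec:sharp}

The three results of this section are proved in Appendix \ref{app:ex}.

\subsection{Sensitivity to the sojourn time distribution}

\begin{prop}
\label{prop:sens}
\textit{Consider the MM with one class, a fixed mean volume, load $\rho^0\in(0,1)$ and mean sojourn time $1/\theta$.}
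\begin{itemize}
\item[\textit{(i)}] \textit{With exponential sojourn times, the throughput tends to $C(1-\rho^0)$ as $\theta\to0$.}
\item[\textit{(ii)}] \textit{For every fixed $\theta$, there are hyperexponential sojourn times with mean $1/\theta$ for which the throughput is arbitrarily close to $C\rho^0/L(\rho^0)$.}
\end{itemize}
\textit{Hence the supremum of the throughput ratio, over all pairs of sojourn time distributions with equal finite means, is}
$$
\kappa(\rho^0)=\frac{\rho^0}{(1-\rho^0)L(\rho^0)}.
$$
\end{prop}

Neither side of (\ref{eq:range}) can therefore be improved, at any utilization. Table \ref{tab} evaluates the bounds for the capacity used in \cite{OS}. The near insensitivity observed there is guaranteed at low load. In the worst case, it fails by an unbounded factor as the load tends to 1.

\begin{table}[h]
\centering
\caption{The bounds for $C=50$ Mbit/s}
\label{tab}
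\begin{tabular}{l|cccc}
Utilization $a$ & 0.2 & 0.5 & 0.8 & 0.95\\ \hline
Worst throughput (Mbit/s) & 40.0 & 25.0 & 10.0 & 2.5\\
Best throughput (Mbit/s) & 44.8 & 36.1 & 24.9 & 15.9\\
Worst-case sensitivity $\kappa(a)$ & 1.12 & 1.44 & 2.49 & 6.34\\
Markovian bound $g(a)$ on $\gamma_M/\gamma_S$ & 1.12 & 1.39 & 2.01 & 3.15
\end{tabular}
\end{table}

\subsection{Fast mobile users}

\begin{prop}
\label{prop:fast}
\textit{For each $\rho_S\in(0,1)$, there are sequences of Markovian two-class IMs with static load $\rho_S$ and $\theta\to\infty$ along which, respectively,}
\begin{itemize}
\item[\textit{(i)}] \textit{$a\to\rho_S$ and $\gamma_M/\gamma_S\to g(\rho_S)$;}
\item[\textit{(ii)}] \textit{$a\to1$ and $\gamma_M L(a)\to C(1-\rho_S)(1+L(\rho_S))$.}
\end{itemize}
\end{prop}

By (i), no smaller continuous function of $a$ can replace $g(a)$ in (\ref{eq:ratio}). The extremal regime, in which mobile users are fast and carry little traffic, is the one that \cite{OS} identified numerically. By (ii), the constant in (\ref{eq:staticHT}) is optimal.

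\subsection{Handover arrivals that are not Poisson}

Unlike the upper bound, the lower bound does not extend to all networks.

\begin{prop}
\label{prop:two}
\textit{For each $\varepsilon>0$, there is a stable two-cell network in which a cell with capacity $C$ has utilization at most $\varepsilon$ and gives its users a throughput at most $\varepsilon C$.}
\end{prop}

Any model with Poisson handovers and the correct utilization predicts at least $(1-\varepsilon)C$ for this cell. The example uses long periods of temporary overload, a mechanism known for PS queues with varying capacity \cite{DPR}.

\section{Conclusion}

We have obtained the following limits on the mobility gain described in \cite{OS}: \textbf{(i)} in a stable network with state-independent paths, no class exceeds the throughput $Ca/L(a)$; \textbf{(ii)} in the single-cell model, no class falls below $C(1-a)$; \textbf{(iii)} both bounds are sharp, and their ratio is the exact worst-case sensitivity of the one-class MM to the sojourn time distribution; \textbf{(iv)} in the Markovian two-class cell, the advantage of mobile users is at most $L(a)/a$, which is also sharp.

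We do not know whether (iv) holds for general distributions, or whether (ii) holds in actual homogeneous networks with general volumes and paths.

\section{Appendix}

Volumes are measured in units such that the cell under study has capacity $C=1$.

\subsection{Monotonicity and Poisson tools}
\label{app:tools}

To prove Lemma \ref{lem:mono}, run the original and the enlarged systems together. A bounded interval contains finitely many arrivals, moves, exits and completions. Suppose the claim holds at one such epoch. Until the next one, each cell holds at least as many users in the enlarged system, so common users are served no faster there. The order of the remaining volumes is thus kept. In particular, no user can complete in the enlarged system while staying active in the original one. Arrivals, moves and exits also preserve the claim, and the lemma follows by induction. $\blacksquare$

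Let $\eta$ be the Poisson process of marked arrivals on the whole time axis, with intensity measure $\Lambda$. A function of $\eta$ is \textit{increasing} if adding points cannot decrease it. By Lemma \ref{lem:mono}, remaining volumes and occupancies, defined as limits when the starting time tends to $-\infty$, are increasing. We use two standard facts \cite[Theorems 4.1 and 20.4]{LP}.
\begin{itemize}
\item \textit{Mecke formula:} for $f\ge0$, $\E\sum_{x\in\eta}f(x,\eta)=\int\E f(x,\eta+\delta_x)\,\Lambda(\mathrm dx)$.
\item \textit{Harris--FKG inequality:} two bounded increasing functions of $\eta$ have nonnegative covariance. The same then holds for two decreasing functions, and the sign is reversed for one of each kind. Unbounded nonnegative functions are handled by truncation.
\end{itemize}

In a stable network, Harris--FKG shows that all cells are simultaneously empty with positive probability. By ergodicity, this almost surely happens at arbitrarily early times. After such a time, the limit process coincides with the network started empty at that time. It is therefore a stationary regime.

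\subsection{The upper bound}
\label{app:up}

We prove Proposition \ref{prop:up} in three steps.

\textbf{(I)} Let $I_x(\eta)$ indicate that user $x$ has class $k$ and is active in the cell at time 0. If $I_x(\eta+\delta_x)=1$, then $N(\eta+\delta_x)\ge1+N(\eta)$ by Lemma \ref{lem:mono}. Moreover, $I_x(\eta+\delta_x)$ is increasing in $\eta$ and $1/(1+N(\eta))$ is decreasing. The Mecke formula and Harris--FKG give
$$
a_k\le\int\E\Big(\frac{I_x(\eta+\delta_x)}{1+N(\eta)}\Big)\Lambda(\mathrm dx)
\le\E\Big(\frac1{1+N}\Big)\int\E\big(I_x(\eta+\delta_x)\big)\Lambda(\mathrm dx)
=\E\Big(\frac1{1+N}\Big)\E(N_k).
$$
This is the first inequality in (\ref{eq:up}).

\textbf{(II)} For $0\le p\le1$, set $G(p)=\E((1-p)^N)$ and $f(p)=-\ln G(p)$. Then $f$ is continuous, $f(1)=L(a)$, and $\E(1/(1+N))=\int_0^1G(p)\dd p$.

Add to each mark an independent label, uniform on $[0,1]$. The event that no active user of the cell has its label in a given interval of length $p$ is decreasing and has probability $G(p)$. Harris--FKG for two adjacent intervals gives $G(p+q)\ge G(p)G(q)$, that is,
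\begin{equation}
f(p+q)\le f(p)+f(q),\qquad p+q\le1.
\label{eq:sub}
\end{equation}

\textbf{(III)} Subadditivity does not imply $f(p)\ge pf(1)$ pointwise, but it implies an integrated version that suffices. Let $\Phi(s)=\int_0^sf(p)\dd p$. Integrating $f(s)\le f(p)+f(s-p)$ over $p\in[0,s]$ yields $sf(s)\le2\Phi(s)$. Hence $\Phi(s)/s^2$ is nonincreasing, and $\Phi(s)/s^2\ge\Phi(1)\ge L(a)/2$. In other words,
$$
\Delta(s):=\int_0^s\big(f(p)-pL(a)\big)\dd p\ge0,\qquad 0\le s\le1.
$$
Since $e^u\ge1+u$, we have $e^{-pL(a)}\ge G(p)\,(1+f(p)-pL(a))$. As $G$ is nonincreasing, integration by parts gives
$$
\int_0^1\big(e^{-pL(a)}-G(p)\big)\dd p\;\ge\;\int_0^1G\dd\Delta\;=\;G(1)\Delta(1)-\int_0^1\Delta\dd G\;\ge\;0.
$$
Finally, $\int_0^1e^{-pL(a)}\dd p=a/L(a)$. $\blacksquare$

\subsection{The upper bound with static load}
\label{app:static}

We prove Proposition \ref{prop:static}, and may assume $A<\infty$. Split the labels into $j\ge2$ equal intervals. Harris--FKG and Jensen's inequality give
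$$
\PP(N_M=0)\ge\big[\E\big((1-1/j)^{N_M}\big)\big]^j\ge(1-1/j)^{jA}.
$$
Letting $j\to\infty$ yields $\PP(N_M=0)\ge e^{-A}$, a classical consequence of positive correlation. One more use of Harris--FKG gives
\begin{equation}
L(a)\le A-\ln\PP(N_S=0).
\label{eq:split}
\end{equation}

Static volumes are exponential, so static users complete with stochastic intensity $\mu_SN_S/N$. Equating the rates of up- and down-crossings of $N_S$ gives
\begin{equation}
\rho_S\,\PP(N_S=n-1)=\E\Big(\frac nN\,\one_{N_S=n}\Big),\qquad n\ge1.
\label{eq:cut}
\end{equation}
For $0<z<1$, let $P(z)=\E(z^{N_S})$. By (\ref{eq:cut}) and by Harris--FKG, respectively,
$$
\E\Big(\frac{N_S^2}{N}z^{N_S}\Big)=\rho_Sz\,(zP'+P),\qquad \E\big(Nz^{N_S}\big)\le zP'+AP.
$$
By Cauchy--Schwarz, the product of the two left-hand sides is at least $(zP')^2$. With $y=zP'/P$ and $t=\rho_Sz$, this reads $y^2\le t(y+1)(y+A)$, or
$$
y\,(y-y_0)\le\frac{tA}{1-t},\qquad\text{where } y_0=\frac{t(1+A)}{1-t}.
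$$
If $y>y_0$, the left-hand side is at least $y_0(y-y_0)$ and at least $(y-y_0)^2$. Thus $y-y_0\le1$ for all $t$, and $y-y_0\le\sqrt{t(1+A)}$ for $t\le1/(1+A)$. It follows that
$$
-\ln\PP(N_S=0)=\int_0^{\rho_S}y\,\frac{\mathrm dt}{t}\le(1+A)L(\rho_S)+2+\ln(1+A).
$$
Together with (\ref{eq:split}), this proves (\ref{eq:static}).

When $L(a)\ge1$, we deduce $(1+A)(1+L(\rho_S))\ge L(a)-1-\ln L(a)$. Indeed, this follows from (\ref{eq:static}) if $1+A\le L(a)$, and is trivial otherwise. Since $\gamma_M=(a-\rho_S)/A$, we obtain (\ref{eq:staticHT}). $\blacksquare$

\subsection{The lower bound}
\label{app:low}

We prove Proposition \ref{prop:low}. Without impatience, inequality (\ref{eq:key}) below is an equality, akin to the classical integral equation for PS queues \cite{KMR}. The new point is the treatment of handovers in step (III). Until step (V), we assume that all $\Sigma_k$ and $T_k$ are bounded by a constant $h$. Then $N$ is dominated by a Poisson variable, and all expectations below are finite.

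\textbf{(I)} \textit{One user.} For $z\ge0$, let $Y_k(z)$ be the number of active class-$k$ users with remaining volume above $z$, and set
$$
y_k(z)=\E\big(Y_k(z)\big),\qquad b_k(z)=\E\big(Y_k(z)/N\big).
$$
Thus $y_k(0)=\E(N_k)$ and $b_k(0)=a_k$. Add to $\eta$ a tagged class-$k$ user that arrives at time 0 with an independent mark $(\Sigma_k,T_k)$. Let $U_k$ be its remaining volume when it leaves, with $U_k=0$ if it completes.

By the Mecke formula and stationarity, $y_k(z)/\lambda_k$ is the mean time this user spends in the cell with remaining volume above $z$. Likewise, $b_k(z)/\lambda_k$ is the mean volume it receives during that time. Hence
\begin{equation}
b_k(z)=\int_z^\infty\beta_k(w)\dd w,\qquad \beta_k(w)=\lambda_k\big[\PP(\Sigma_k>w)-\PP(U_k>w)\big]\ge0.
\label{eq:beta}
\end{equation}
We write $Y,y,b,\beta$ for the sums over all classes.

Let $R$ be the least constant such that $y_k(z)\le R\,b_k(z)$ for all $k$ and $z$. To see that $R$ is finite, let $D-1$ be the number of points of $\eta$ arriving in $[-h,h]$. The tagged user is always served at rate at least $1/D$. With $V=\min((\Sigma_k-z)^+,T_k)$, the above time is at most $DV$ and the above volume is at least $V/D$. Since $D$ and $V$ are independent, $R\le\E(D)/\E(1/D)$.

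\textbf{(II)} \textit{Pairs of users.} Fix $k$ and $z$. Denoting remaining volumes by $u_x$, define
$$
F=\sum_{x\text{ of class }k}\ \sum_{x'\ne x}\min\big((u_x-z)^+,\,u_{x'}\big),
$$
where both sums run over active users. There are $Y_k(z)(N-1)$ positive terms, and service decreases each at rate $1/N$. The mean rate at which service decreases $F$ is therefore $y_k(z)-b_k(z)$.

Completions cause no jump of $F$. Adding a class-$j$ user with remaining volume $u$ increases $F$ by
\begin{equation}
\int_0^\infty\big[\one_{j=k}\,\one_{u>z+w}\,Y(w)+\one_{u>w}\,Y_k(z+w)\big]\dd w,
\label{eq:jump}
\end{equation}
where the counts refer to the other users. A handover decreases $F$ by the same expression. Since Poisson arrivals see the stationary state, they increase $F$ at mean rate
\begin{equation}
\int_0^\infty\Big[\lambda_k\PP(\Sigma_k>z+w)\,y(w)+\sum_j\lambda_j\PP(\Sigma_j>w)\,y_k(z+w)\Big]\dd w.
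\label{eq:arr}
\end{equation}

\textbf{(III)} \textit{Handovers.} By the Mecke formula, class-$j$ handovers decrease $F$ at a mean rate equal to $\lambda_j$ times the expectation of (\ref{eq:jump}) for a tagged class-$j$ user, with $u=U_j$ and the counts taken at time $T_j$.

Condition on the mark of this user. By Lemma \ref{lem:mono}, the counts of other users are at least the counts at time $T_j$ in the system without it. The latter are increasing functions of $\eta$, with means $y(w)$ and $y_k(z+w)$. The variable $U_j$ is also increasing in $\eta$. By Harris--FKG, each product in (\ref{eq:jump}) has a conditional expectation at least equal to the conditional probability of its event times the corresponding mean.

Averaging over the mark, we find that handovers decrease $F$ at a mean rate at least equal to (\ref{eq:arr}) with every $\Sigma_j$ replaced by $U_j$.

\textbf{(IV)} \textit{Conservation.} The process $F$ is stationary and integrable, so its mean rates of increase and decrease are equal. By (\ref{eq:beta}),
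\begin{equation}
y_k(z)-b_k(z)\le\int_0^\infty\big[\beta_k(z+w)\,y(w)+\beta(w)\,y_k(z+w)\big]\dd w.
\label{eq:key}
\end{equation}
By the definition of $R$, the right-hand side is at most
$$
R\int_0^\infty\big[\beta_k(z+w)\,b(w)+\beta(w)\,b_k(z+w)\big]\dd w=R\,b_k(z)\,b(0)=R\,a\,b_k(z),
$$
because the integrand is the derivative of $-b_k(z+w)\,b(w)$ with respect to $w$. This holds for all $k$ and $z$, so $R\le1+aR$. Since $R$ is finite, $R\le1/(1-a)$. Taking $z=0$ gives $\E(N_k)\le a_k/(1-a)$.

\textbf{(V)} \textit{Unbounded marks.} Replace each $T_k$ by $\min(T_k,h)$. Replacing $\Sigma_k$ by $\min(\Sigma_k,h)$ then changes no departure time, so the bounded case applies. By Lemma \ref{lem:mono}, the resulting occupancies satisfy $N_k^h\le N_k$. The truncated system thus has utilization at most $a$, and
$$
\E(N_k^h)\le\frac{\E(N_k^h/N^h)}{1-a}.
$$
The two systems have the same active users at time 0 as soon as $h$ exceeds the time since the original one was last empty. Let $h\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. This gives $\E(N_k)\le a_k/(1-a)$. $\blacksquare$

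\subsection{The throughput ratio}
\label{app:ratio}

We prove Proposition \ref{prop:ratio}. Let $\Pi(n,m)>0$ be the stationary distribution of $(N_S,N_M)$ and let $A=\E(N_M)$. Both means are finite by Proposition \ref{prop:low}. The departure rates are
$$
d_S(n,m)=\frac{\mu_Sn}{n+m},\qquad d_M(n,m)=\frac{\mu_Mm}{n+m}+\theta m.
$$

\textbf{(I)} Kolmogorov's reversibility criterion fails in the same direction around every unit square. We combine this with the usual representation of a planar flow by a stream function. Define the currents
\begin{align*}
J_S(n,m)&=\lambda_S\Pi(n,m)-d_S(n+1,m)\Pi(n+1,m),\\
J_M(n,m)&=\lambda_M\Pi(n,m)-d_M(n,m+1)\Pi(n,m+1),
\end{align*}
and set them to 0 when an argument is $-1$. The balance equations read
$$
J_S(n,m)-J_S(n-1,m)+J_M(n,m)-J_M(n,m-1)=0.
$$
Let $\psi(n,m)=\sum_{j>m}J_S(n,j)$ for $n,m\ge-1$. Then $\psi(-1,m)=0$, and $\psi(n,-1)=0$ by (\ref{eq:cut}). Also, $|\psi(n,m)|\le(\lambda_S+\mu_S)\,\PP(N_S\ge n,N_M>m)$, so $\psi$ vanishes at infinity. For $n,m\ge0$ we have
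\begin{equation}
J_S(n,m)=\psi(n,m-1)-\psi(n,m),\qquad J_M(n,m)=\psi(n,m)-\psi(n-1,m).
\label{eq:stream}
\end{equation}
The second identity follows by summing the balance equations at $(n,j)$ over $j>m$, since $A<\infty$ implies $J_M(n,j)\to0$.

We claim that $\psi\ge0$. Otherwise $\psi$ attains its minimum at some $(n,m)$ with $n,m\ge0$. By (\ref{eq:stream}), $J_S(n,m)$ and $J_M(n+1,m)$ are then nonnegative, while $J_M(n,m)$ and $J_S(n,m+1)$ are nonpositive. These two pairs of inequalities give
$$
d_S(n+1,m)\,d_M(n+1,m+1)\le\frac{\lambda_S\lambda_M\Pi(n,m)}{\Pi(n+1,m+1)}\le d_M(n,m+1)\,d_S(n+1,m+1).
$$
But the left-hand side minus the right-hand side equals
$$
\frac{\mu_S\,\theta\,(n+1)(m+1)}{(n+m+1)(n+m+2)}>0,
$$
a contradiction.

\textbf{(II)} Summing $\psi$ over $n,m\ge0$ gives $\sum_{n,j}jJ_S(n,j)\ge0$, that is, $\E(N_SN_M/N)\le\rho_SA$. From (\ref{eq:cut}) we also have $\E(N_S/N)=\rho_S$ and $\E(N_S(N_S-1)/N)=\rho_S\E(N_S)$. Adding the three relations yields
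$$
\E(N_S)\le\rho_S\big(1+\E(N_S)+A\big),
$$
which is (\ref{eq:QS}).

\textbf{(III)} Let $N^0\le N$ be the occupancy obtained by deleting all mobile users. It is geometric, so $\E(1/(1+N^0))=(1-\rho_S)g(\rho_S)$. The event $\{N^0=0,N\ge1\}$ has probability $a-\rho_S$, and on it $1/(1+N)\le1/(1+N^0)-1/2$. The first inequality in (\ref{eq:up}) therefore gives
$$
\gamma_M\le(1-\rho_S)g(\rho_S)-\frac{a-\rho_S}{2}.
$$
Using (\ref{eq:QS}) and $\gamma_MA=a-\rho_S$, we get
$$
\frac{\gamma_M}{\gamma_S}\le\frac{\gamma_M+a-\rho_S}{1-\rho_S}\le g(\rho_S)+\frac{a-\rho_S}{2(1-\rho_S)}.
$$
Finally, $g'(x)=\sum_{n\ge1}\frac{n}{n+1}x^{n-1}\ge\frac1{2(1-\rho_S)}$ for $x\ge\rho_S$. This proves the last inequality in (\ref{eq:ratio}). $\blacksquare$

\subsection{The examples}
\label{app:ex}

\textit{Proof of Proposition \ref{prop:sens}.} Write $\rho=\rho^0$, and let $\sigma=1/\mu$ be the mean volume. We first check that the handover balance $a(\lambda)=\rho$ has a solution $\lambda$ whenever $\E(T)<\infty$. The cell is dominated by an M/G/$\infty$ queue, so it is stable for every $\lambda$. Adding users cannot increase the volume received by the others, hence $0\le a(\lambda')-a(\lambda)\le(\lambda'-\lambda)\sigma$ for $\lambda'>\lambda$. Every user stays at least $\min(\Sigma,T)$, hence
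\begin{equation}
\lambda\,\E\big(\min(\Sigma,T)\big)\le L(a(\lambda)).
\label{eq:inf}
\end{equation}
Thus $a(\lambda)$ goes continuously from 0 to 1. A solution exists, and every solution satisfies $\lambda\ge\rho\mu$.

(i) The occupancy is a birth-and-death process with
$$
\PP(N=n)=(1-\rho)\prod_{j=1}^n\frac{\lambda}{\mu+j\theta}.
$$
Since $\lambda\ge\rho\mu$, Fatou's lemma gives $\liminf_{\theta\to0}\E(N)\ge\rho/(1-\rho)$. Proposition \ref{prop:low} gives the reverse bound.

(ii) With probability $1-\varepsilon^2$, let $T$ be exponential with mean $\varepsilon$. Otherwise, let $T$ be exponential with the mean that makes $\E(T)=1/\theta$. Regard these two cases as classes 1 and 2. By (\ref{eq:inf}),
$$
\lambda(1-\varepsilon^2)\frac{\varepsilon\sigma}{\sigma+\varepsilon}\le L(\rho),
$$
so $\E(N_1)\le\lambda\varepsilon\le L(\rho)+o(1)$ as $\varepsilon\to0$. By Proposition \ref{prop:low}, $\E(N_2)\le\lambda\varepsilon^2\sigma/(1-\rho)\to0$. The throughput $\rho/\E(N)$ is thus at least $\rho/L(\rho)-o(1)$. Corollary \ref{cor:range} gives the reverse bound, and shows that no ratio exceeds $\kappa(\rho)$. $\blacksquare$

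\medskip
\textit{Proof of Proposition \ref{prop:fast}.} Fix $\lambda_S,\mu_S,\mu_M$ and $\alpha>0$, set $\lambda_M=\alpha\theta$ and let $\theta\to\infty$. The conservation law $\lambda_M=\mu_Ma_M+\theta A$ gives $A\le\alpha$ and $A\to\alpha$. By (\ref{eq:QS}), the distributions $\Pi$ are then tight.

Dividing the balance equations by $\theta$ shows that any limit satisfies the M/M/$\infty$ balance equations in $m$ for each $n$. It is therefore the distribution of an independent pair $(N^*,M^*)$, where $M^*$ is Poisson with mean $\alpha$. By (\ref{eq:cut}), the probabilities $p_n=\PP(N^*=n)$ are determined by $p_n\,\E(n/(n+M^*))=\rho_Sp_{n-1}$. Jensen's inequality and $s\le e^{s-1}$ give
$$
\frac n{n+\alpha}\le\E\Big(\frac n{n+M^*}\Big)=n\int_0^1s^{n-1}e^{-\alpha(1-s)}\dd s\le\frac n{n-1+\alpha},
$$
so that
\begin{equation}
\rho_S^n\prod_{j=1}^n\frac{j-1+\alpha}{j}\;\le\;\frac{p_n}{p_0}\;\le\;\rho_S^n\prod_{j=1}^n\frac{j+\alpha}{j}.
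\label{eq:pn}
\end{equation}
The limits of $a$ and $\gamma_M$ are
$$
a^*=1-e^{-\alpha}p_0,\qquad
\gamma_M^*=\frac{a^*-\rho_S}{\alpha}=\frac1\alpha\,\E\Big(\frac{M^*}{N^*+M^*}\Big)=\E\Big(\frac1{1+N^*+M^*}\Big).
$$

(i) As $\alpha\to0$, the recursion gives $p_n/p_0\to\rho_S^n$. By (\ref{eq:pn}) and dominated convergence, $p_n\to(1-\rho_S)\rho_S^n$. Hence $a^*\to\rho_S$ and $\gamma_M^*\to(1-\rho_S)g(\rho_S)$. For every $\theta$, (\ref{eq:QS}) and $N_S\ge N^0$ give $(1-\rho_S)/(1+\alpha)\le\gamma_S\le1-\rho_S$. A diagonal sequence has the required limits.

(ii) Summing the lower bound in (\ref{eq:pn}) gives $p_0\le(1-\rho_S)^\alpha$, that is, $L(a^*)\ge\alpha(1+L(\rho_S))$. Thus $a^*\to1$ as $\alpha\to\infty$, and $\gamma_M^*L(a^*)\ge(a^*-\rho_S)(1+L(\rho_S))$. A diagonal sequence and (\ref{eq:staticHT}) conclude the proof. $\blacksquare$

\medskip
\textit{Proof of Proposition \ref{prop:two}.} Take $\delta<\min(\varepsilon,1)/40$ and $\tau\ge2$. In this example, cell 1 has capacity 1 and cell 2 has capacity $C=\delta/8$. There are two classes.
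\begin{itemize}
\item Long users arrive at rate $\delta/\tau$ with volume $2\tau$. They stay in cell 1 for time $\tau$ and then exit.
\item Short users arrive at rate 1 with volume $\delta$. They stay in cell 1 for time $3\delta/2$ and then move to cell 2 for good.
\end{itemize}

A short user that meets nobody completes in cell 1. It meets another short user with probability at most $3\delta$, and a long user with probability at most $2\delta$. Cell 2 is thus a work-conserving queue with stationary ergodic input and load at most $5\delta\cdot\delta/C=40\delta<1$. By Loynes' theorem \cite{Loy}, it is stable and its utilization equals this load. Cell 1 is stable because stays there are bounded.

With probability $1-e^{-\delta/2}$, a long user arrives in $(-\tau,-\tau/2]$. In that case, each short user arriving in $(-\tau/2,-3\delta/2]$ receives at most $3\delta/4$ in cell 1. It then needs the full capacity of cell 2 for at least 2 time units, so at most $\tau/4$ of these users complete by time 0. The occupancy of cell 2 therefore satisfies
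$$
\E(N)\ge\big(1-e^{-\delta/2}\big)\Big(\frac\tau4-\frac{3\delta}2\Big).
$$
By (\ref{eq:def}), its throughput is below $\varepsilon C$ for large $\tau$. $\blacksquare$

\end{document}
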